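\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\wh}{\mathrm{w}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sR}{\mathsf{R}}

\begin{document}

\title{Optimal whitening from a limited sample of pure noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
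\maketitle

\begin{abstract}
We ask what one should whiten by when the noise covariance in a spiked model is unknown and the number of pure noise samples is only proportional to the dimension. We find the exact asymptotic errors of the best orthogonally equivariant procedures for prediction, covariance estimation and estimation of the factor values. The formulas hold for each individual noise spectrum and for signals of any fixed rank, with no orthogonality or genericity condition on the principal components. A spectral method that is told nothing about the signal or the noise comes arbitrarily close to these errors in polynomial time. For rank one, the optimal procedure weights the data by an explicit function of the \emph{pooled} sample covariance and recolors by a second function. Recovery is possible exactly when a $\chi^2$ divergence between two spectral measures exceeds the ratio of the sample sizes. Whitening by the sample noise covariance uses only a two-cell coarsening of these measures, and is strictly suboptimal outside of exceptional cases. For higher rank the optimal weights are matrix-valued, and a signal can be recoverable although none of its components would be recoverable alone.
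\end{abstract}

\section{Introduction}

Noise whitening is a common first step in denoising a low-rank matrix. One multiplies the data by $\Sigma^{-1/2}$, where $\Sigma$ is the noise covariance, shrinks the singular values, and multiplies back by $\Sigma^{1/2}$. Leeb and Romanov \cite{LR} derive the optimal shrinkers for this procedure in the spiked model \cite{Joh}. Their method needs an estimate of $\Sigma$ that is consistent in operator norm. For unstructured noise in dimension $p$, that takes $n'\gg p$ samples of pure noise.

When $n'$ is comparable to $p$, the usual practice is to whiten by the sample covariance of the pure noise anyway. This produces a spiked F-matrix, for which Gavish, Leeb and Romanov \cite{GLR} found the best shrinker. Both papers fix the whitening matrix and then optimize the singular values. Here we ask about the whitening matrix itself. \emph{What is the best use of $n'$ samples of pure noise, for a given signal and a given noise covariance?}

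We answer this question without restricting the form of the estimator. We require only that it have no preferred basis of $\R^p$, which is true of the F-matrix method, of its ridge-regularized variants, of OptShrink \cite{Nad}, and of contrastive PCA \cite{AZBZ}.

\subsection{Overview of results}

\subsubsection{The exact errors}

Pool the $n$ noisy signals with the $n'$ pure noise vectors, and form their Gram matrix. Let $\mu$ be its limiting eigenvalue distribution, and let $\nu$ be its limiting spectral measure in the direction of the factor values. Theorem \ref{thm-main} expresses the optimal errors in terms of $\mu$, $\nu$ and $n/n'$. For rank one, the signal can be partly recovered if and only if
\begin{align}
\label{eq-chi}
\chi^2(\nu\,\|\,\mu)>\lim n/n'.
\end{align}
The result allows $n'<p$, and even $n+n'<p$.

\subsubsection{Optimal weighting from the data}

The optimal weights depend on how the signal is aligned with the noise, which is unknown. We show that the pure noise sample reveals the quality of any proposed weighting, through the amount by which an outlying eigenvector leaks into the pure noise coordinates. Selecting weights in this way attains the optimal errors (Theorem \ref{thm-adaptive}).

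\subsubsection{Comparison with whitening}

For rank one, the optimum is reached by a weighted PCA (Corollary \ref{cor-one}). The known threshold for the F-matrix is exactly \eqref{eq-chi} with both measures coarsened to the cells $\{0\}$ and $(0,\infty)$. The coarsening causes a strict loss whenever $\Sigma$ has finitely many distinct eigenvalues. For generic signals it causes a strict loss for every noise spectrum but one (Theorem \ref{thm-F}). For higher rank, the problem does not split into components (Proposition \ref{prop-joint}).

\subsection{Related work}

\subsubsection{Whitening by an estimated covariance}

Nadakuditi and Silverstein \cite{NS} found the outlier threshold of the spiked F-matrix. Johnstone and Onatski \cite{JO} studied tests based on its eigenvalues, and \cite{GLR} computed its singular vector angles. These results concern statistics that are invariant under all invertible maps of $\R^p$. Such statistics discard the eigenvalues of the pooled covariance, which are the source of the improvement found here.

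\subsubsection{Optimal weights and structured noise}

Whitening is not the best weighting even for known noise. See Hong et al.\ \cite{HYFB} for variances that differ across samples, and Zhang and Mondelli \cite{ZM} for a generic rank one signal and known covariances. For rotationally invariant noise and rank one signals with iid entries, Dudeja, Liu and Ma \cite{DLM} and Chen, Liu and Ma \cite{CLM} design message passing algorithms from the spectral measure in the signal direction, an object we also use. The Bayes error of that rectangular model is predicted by the replica method in \cite{CSB}. In these three papers there is no pure noise sample, and the signal is independent of the noise eigenvectors. Our lower bound uses neither replicas nor a computation of the free energy.

\subsubsection{Spectral methods for index models}

Our weights are inverse density ratios. Weights of this form were found by Mondelli and Montanari \cite{MM} for single-index models. Matrix-valued versions, with a threshold given by a positive map on matrices, appear for multi-index models in Defilippis et al.\ \cite{DDMKL} and in Krzakala, Mergny and Piccolo \cite{KMP}. Our Theorem \ref{thm-weights} is an analogue of the outlier analysis in \cite{KMP}. Like that paper, we bound the spectral edge by Lehner's Fock space argument \cite{Leh}.

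\subsection{Outline of the paper}

Section \ref{sec-prelim} sets up the model. Section \ref{sec-theory} states the formulas for the optimal errors, and Section \ref{sec-alg} gives the method that attains them. Section \ref{sec-compare} compares it with whitening, and Section \ref{sec-end} lists open questions. The proofs are in the appendices.

\section{Preliminaries}
\label{sec-prelim}

\subsection{The observation model}

We observe $n$ vectors of signal plus noise and $n'$ vectors of pure noise. The noise vectors are iid $N(0,\Sigma)$ in $\R^p$. Let $N=n+n'$, and collect all the vectors, divided by $\sqrt N$, in a $p$-by-$N$ matrix
\begin{align}
\label{eq-model}
Z=[\,Y,\ E\,]=xV^\top+\Sigma^{1/2}G.
\end{align}
Here $G$ has iid $N(0,1/N)$ entries, $x\in\R^{p\times r}$ is deterministic, and $r$ is fixed. The matrix $V$ of factor values is independent of $G$. It is uniformly distributed among $N$-by-$r$ matrices with orthonormal columns in $\cV=\R^n\times\{0\}$. We write $P$ for the projection onto $\cV$, and
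\begin{align*}
\hat\Sigma=ZZ^\top,\qquad K=Z^\top Z .
\end{align*}

\begin{rmk}
Suppose the signals are iid $N(0,\Sigma_x)$ with $\Sigma_x$ of rank $r$, as in \cite{LR} with Gaussian factors. Conditioning on the $r$-by-$r$ Gram matrix of the factor values gives \eqref{eq-model}, with $xx^\top-(n/N)\Sigma_x\to0$ almost surely. So the results below apply to that model.
\end{rmk}

\subsubsection{The asymptotic assumptions}

\begin{enumerate}
\item $p/N\to c\in(0,\infty)$ and $n'/N\to\beta\in(0,1)$. We put $\alpha=1-\beta$.
\item The eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$, and their empirical distribution converges to a law $H$.
\item There is an $r$-by-$r$ matrix measure $\Pi$ such that $x^\top f(\Sigma)x\to\int f\,d\Pi$ for continuous $f$. It has a bounded density with respect to $H$, and $\Pi(\R)\succ0$.
\end{enumerate}
The density bound holds for every $x$ if $\Sigma$ has a fixed finite set of eigenvalues, each with positive proportion. It also holds for the random principal components of \cite[Section 2.1.2]{LR}. We set
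\begin{align*}
\Theta=\Pi(\R)=\lim x^\top x,\qquad \Theta^{\wh}=\int\tau^{-1}d\Pi(\tau)=\lim x^\top\Sigma^{-1}x .
\end{align*}

\subsubsection{Notation}

Unmarked norms and inner products are Frobenius. Random quantities converge in probability, and ``whp'' means with probability tending to one. The norm $\|Z\|_{\op}$ is whp below a constant, and all its moments are bounded.

Write $K=\sum_i\lambda_iP_i$, with $P_i$ the spectral projections. For $M\in\R^{N\times k}$ and a matrix function $f:\R\to\R^{k\times l}$, define
\begin{align*}
M\star f=\sum_iP_iMf(\lambda_i).
\end{align*}
This is $f(K)M$ for scalar $f$, and $Mf$ for constant $f$. Also $(M\star f)\star g=M\star(fg)$. For a positive matrix measure $\sigma$, the space $L^2(\sigma)$ has inner product $\tr\int f^\top d\sigma\,g$. Polynomials are dense in it when $\sigma$ has compact support.

\subsection{The prediction and estimation problems}

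We consider three targets $T$: the signal $xV^\top$, its covariance $xx^\top$, and the projection $VV^\top$ onto the factor values. Define
\begin{align*}
\cR_n(T)=\inf_{\hat T}\ \sup_{U\in O(p)}\ \E_{Ux,\,U\Sigma U^\top}\|\hat T(Z)-T\|^2 ,
\end{align*}
where $T$ is computed from the rotated parameters. The infimum is over all measurable estimators, which may depend on $(x,\Sigma)$. Thus $\cR_n$ is the risk of an oracle that knows the parameters up to a common rotation. It bounds from below the risk at $(x,\Sigma)$ of every orthogonally equivariant procedure.

\subsection{Review of sample covariance matrices}
\label{sec-review}

We use the following facts. The eigenvalue distribution of $K$ converges to a law $\mu$ with Stieltjes transform $m(z)=\int(\lambda-z)^{-1}d\mu(\lambda)$. For $z\in\C^+$, the number $\zeta=-1/m(z)$ is the unique solution in $\C^+$ of
\begin{align}
\label{eq-mp}
z=\zeta\Big(1-c\int\frac{\tau\,dH(\tau)}{\tau-\zeta}\Big);
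\end{align}
see \cite{BS}. The function $m$ extends continuously to $\R\setminus\{0\}$, where $\mu$ has density $\im m/\pi$ \cite{SC}, and $\mu(\{0\})=(1-c)_+$. If $\hat\Sigma_0=\Sigma^{1/2}GG^\top\Sigma^{1/2}$ and $a,b$ are bounded vectors independent of $G$, then \cite{RM}
\begin{align}
\label{eq-equiv}
a^\top(\hat\Sigma_0-z)^{-1}b-\frac\zeta z\,a^\top(\Sigma-\zeta)^{-1}b\to0 .
\end{align}

\section{Asymptotic theory}
\label{sec-theory}

We first describe how the signal is spread over the spectrum of $K$. Let
\begin{align*}
\Delta(z)=I+\int\frac{d\Pi(\tau)}{\tau-\zeta}.
\end{align*}

\begin{prop}
\label{prop-measures}
There are symmetric matrix measures $\nu\succeq0$ and $\kappa$ with
\begin{align}
\label{eq-nu}
\int\frac{d\nu(\lambda)}{\lambda-z}=m\,\Delta^{-1},\qquad \int\frac{d\kappa(\lambda)}{\lambda-z}=I-\Delta^{-1},
\end{align}
such that, for continuous scalar $f$,
\begin{align*}
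V^\top f(K)V\to\int f\,d\nu,\quad
x^\top Zf(K)V\to\int f\,d\kappa,\quad
x^\top\Sigma^{-1}Zf(K)V\to\int f\,\big[(I+\Theta^{\wh})\,d\nu-I\,d\mu\big].
\end{align*}
Moreover $\nu\succeq(I+\Theta^{\wh})^{-1}\mu$, and $d\kappa=\lambda\,\rho^\top d\nu$ for a unique $r$-by-$r$ function $\rho\in L^2(\lambda\nu)$.
\end{prop}

Let $\Phi=d\nu/d\mu$ be the density of the absolutely continuous part of $\nu$. Put $\Psi=\Phi^{-1}$, except that $\Psi=0$ on a $\mu$-null set carrying the singular part. Then
\begin{align}
\label{eq-psi}
\Psi\,d\nu=I\,d\mu,\qquad 0\preceq\Psi\preceq I+\Theta^{\wh}.
\end{align}
The function $\Psi$ will take the place of whitening, and $\rho$ that of unwhitening. Define
\begin{align*}
\Lambda=\sup_{X=X^\top,\ \|X\|=1}\int\tr(\Phi X\Phi X)\,d\mu,
\end{align*}
with $\Lambda=\infty$ if $\Phi\notin L^2(\mu)$ or if $\nu$ has a singular part.

\begin{prop}
\label{prop-fixed}
The equation
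\begin{align}
\label{eq-fixed}
\int(\Psi+S)^{-1}d\mu=\beta\,(S+\beta I)^{-1}
\end{align}
has a largest solution $S\succeq0$ if $\Lambda<\infty$ or $\nu\ll\mu$, and also when $\nu$ has a singular part. This solution is nonzero if and only if $\beta\Lambda>1$.
\end{prop}

With this $S$, set
\begin{align}
\label{eq-QR}
d\nu_S=d\nu-(\Psi+S)^{-1}d\mu,\qquad Q=\nu_S(\R)=S(S+\beta I)^{-1},\qquad R=\int\lambda\,\rho^\top d\nu_S\,\rho .
\end{align}
Note that $0\preceq\nu_S\preceq\nu$. Our main result is the following.

\begin{thm}
\label{thm-main}
Under Assumptions 1--3,
\begin{align*}
\cR_n(xV^\top)\to\tr\Theta-\tr(QR),\qquad
\cR_n(xx^\top)\to\tr\Theta^2-\tr R^2,\qquad
\cR_n(VV^\top)\to r-\tr Q^2 .
\end{align*}
Each limit is smaller than that of the zero estimator if and only if $\beta\Lambda>1$.
\end{thm}

The two propositions and the last sentence of the theorem are proved in Appendix \ref{app-theory}. The upper bounds follow from Theorem \ref{thm-adaptive}, and the lower bounds are proved in Appendix \ref{app-lower}.

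The lower bound has two steps. Rotations that mix nearby singular vectors barely move $Z$. This forces everything that can be learned about $\Sigma^{-1}x$ from $(Z,V)$ to have the form $Z(V\star f)$. Integration by parts in $V$ then shows that everything that can be learned about $V$ from $Z$ solves the eigenvalue equation $P(M\star\Psi)=\beta M$.

\section{Optimal weighting from the data}
\label{sec-alg}

\subsection{Matrix-valued weights}

A \emph{weight} is a function $B$ on $[0,\infty)$ whose values are positive definite $k$-by-$k$ matrices. Only its values near the spectrum of $K$ matter. We attach to it a matrix, a linear map on symmetric matrices, and a symmetric operator on $\cV^k$:
\begin{align*}
\Omega=\beta\Big(\int B\,d\mu\Big)^{-1},\qquad
\cT_B(X)=\beta^{-1}\Omega\Big(\int BXB\,d\mu\Big)\Omega,\qquad
\cL_BM=P(M\star B^{-1})-M\Omega .
\end{align*}
We call $B$ \emph{stable} if $\cT_B$ has spectral radius less than $1$. We call it \emph{$L$-stable} if $k\le L$, if $L^{-1}I\preceq B\preceq LI$ on $[0,L]$, and if that radius is at most $1-1/L$. Throughout, $L$ is large enough to exceed $r$, $1/\alpha$, $1/\beta$, $\|x\|$ and, whp, $\|K\|_{\op}$.

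\begin{thm}
\label{thm-weights}
Let $B$ be continuous and $L$-stable, and let $\cV_0$ be the orthogonal complement in $\cV$ of the columns of $V$. There is $g_L>0$, depending only on $L$, such that whp
\begin{align}
\label{eq-gap}
\langle M,\cL_BM\rangle\ge g_L\|M\|^2\quad\text{for all }M\in\cV_0^k .
\end{align}
For $A\in\R^{r\times k}$, let $M=M(A)$ minimize $\langle M,\cL_BM\rangle$ over $M\in\cV^k$ with $V^\top M=A$. Define $\tilde A$ by $\cG\tilde A=A$, where $\cG\tilde A=\int d\nu\,\tilde AB$. Then, for continuous matrix functions $f$,
\begin{align}
\|\cL_BM-V(\tilde A-A\Omega)\|&\to0,\label{eq-w1}\\
x^\top Z(M\star f)&\to\int d\kappa\,\tilde ABf,\label{eq-w2}\\
(M\star f)^\top(M\star f)&\to\int f^\top B\big(\tilde A^\top d\nu\,\tilde A+\Xi\,d\mu\big)Bf,\label{eq-w3}
\end{align}
where $\Xi$ is the unique solution of
\begin{align}
\label{eq-xi}
\Xi=\beta^{-1}\Omega\Big[\int B\big(\tilde A^\top d\nu\,\tilde A+\Xi\,d\mu\big)B-A^\top A\Big]\Omega .
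\end{align}
\end{thm}

Since $M(A)$ is linear in $A$, these limits are uniform over bounded sets of $A$.

\subsection{Estimating the error of a weight}

Suppose that $\cL_BM=0$, and put $\check M=(M\star B^{-1})\Omega^{-1}$. This matrix agrees with $M$ in its first $n$ rows, but it is not zero in the $n'$ pure noise rows. Theorem \ref{thm-weights} will show that the size of this leakage determines the unobserved overlap:
\begin{align}
\label{eq-leak}
M^\top VV^\top M\approx\alpha^{-1}\big(M^\top M-\beta\check M^\top\check M\big).
\end{align}
To estimate overlaps with $x$, define polynomials $\pi_j$ by the expansion at infinity
\begin{align*}
\frac1{(\lambda-z)m(z)}-1=\sum_{j\ge0}\pi_j(\lambda)z^{-j-1}.
\end{align*}
Their coefficients depend only on the moments of $\mu$. By \eqref{eq-nu},
\begin{align}
\label{eq-pi}
\int\pi_j\,d\mu=0,\qquad\int\pi_j\,d\nu=\int\lambda^j\,d\kappa .
\end{align}

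Algorithm \ref{alg} uses these identities to choose among candidates. In it, $B_1,B_2,\dots$ is a fixed list of all symmetric matrix polynomials, of all sizes, with rational coefficients. The tolerance $\eta_L>0$ depends only on $L$ and is specified in the proof.

\begin{algorithm}[ht]
\caption{Adaptive pooled weighting}
\label{alg}
\begin{enumerate}
\item {\bf Input}: $Z$, $n$, and integers $L,J$. If $\|K\|_{\op}>L$, return $0$. Below, replace $\mu$ by the eigenvalue distribution of $K$, $\beta$ by $n'/N$, and $\alpha$ by $n/N$.
\item {\bf For} each $L$-stable $B\in\{B_1,\dots,B_J\}$, compute the span $\mathcal N$ of the eigenvectors of $\cL_B$ with eigenvalues in $[-\eta_L,\eta_L]$. Skip $B$ if $\dim\mathcal N>L^2$.
\item {\bf For} $M\in\mathcal N$ and $C,C_0,\dots,C_L\in\R^{k\times k}$, each in an $\eta_L$-net of the ball of radius $L$, form
\begin{gather*}
\hat V=MC,\qquad \hat x=\sum_jZK^j\check MC_j,\\
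\hat a=\sum_j\tr\big(C^\top\check M^\top\pi_j(K)\check MC_j\big),\qquad
\hat b=\alpha^{-1}\big(\|MC\|^2-\beta\|\check MC\|^2\big).
\end{gather*}
Include also the candidate in which all four are zero.
\item {\bf Output}: for $xV^\top$, the $\hat x\hat V^\top$ minimizing $\|\hat x\hat V^\top\|^2-2\hat a$;\\
for $xx^\top$, the $\hat x\hat x^\top$ minimizing $\|\hat x\hat x^\top\|^2-4\hat a+2\hat b$;\\
for $VV^\top$, the $\hat V\hat V^\top$ minimizing $\|\hat V\hat V^\top\|^2-2\hat b$.
\end{enumerate}
\end{algorithm}

\begin{thm}
\label{thm-adaptive}
For each of the three targets $T$, the output $\hat T$ of Algorithm \ref{alg} is such that
\begin{align*}
\limsup_{L\to\infty}\ \limsup_{J\to\infty}\ \limsup_{n\to\infty}\ \E\|\hat T-T\|^2
\end{align*}
is at most the corresponding value in Theorem \ref{thm-main}.
\end{thm}

The algorithm does not use $\Sigma$, $H$, $\Pi$ or $r$. It is equivariant, because its choices depend only on $K$. For fixed $L$ and $J$ it performs a bounded number of eigendecompositions and products of matrices of size $O(N)$. Theorems \ref{thm-weights} and \ref{thm-adaptive} are proved in Appendix \ref{app-alg}.

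\section{Comparison with whitening}
\label{sec-compare}

\subsection{Rank one signals}

When $r=1$ we write $\theta,\theta^{\wh},\psi,q$ for $\Theta,\Theta^{\wh},\Psi,Q$. By Theorem \ref{thm-main}, $q$ is the best limiting expected squared cosine with the factor vector. Likewise $R/\theta$ is the best one with the principal component. Define
\begin{align*}
w(\lambda)=\frac{1+\theta^{\wh}-\psi(\lambda)}{\lambda}\ge0,\qquad\lambda>0 .
\end{align*}
In the bulk of $\mu$, formula \eqref{eq-im} below gives
\begin{align*}
\psi(\lambda)=\frac{\big|1+\int(\tau-\zeta)^{-1}d\Pi(\tau)\big|^2}{1+\int\tau|\tau-\zeta|^{-2}d\Pi(\tau)},\qquad\zeta=-1/m(\lambda).
\end{align*}

\begin{cor}
\label{cor-one}
Let $r=1$. Then $q>0$ if and only if \eqref{eq-chi} holds. In that case $q$ is the unique root in $(0,1)$ of
\begin{align}
\label{eq-q}
\int\frac{\beta\,d\nu}{\beta q+(1-q)\psi}=1,
\end{align}
and for suitable continuous approximations $w',\rho'$ of $w,\rho$ the following predictor has limiting risk arbitrarily close to the optimum. Take the top right singular vector $\hat v$ of $w'(\hat\Sigma)^{1/2}Y$, and return $q\,\rho'(\hat\Sigma)Y\hat v\hat v^\top$.
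\end{cor}

\begin{rmk}
For $\Sigma=I$ one finds that $w\equiv\theta/(c+\theta)$. The optimal procedure is then ordinary PCA of $Y$, as it should be.
\end{rmk}

Now suppose that $\gamma'=\lim p/n'<1$, and let $\gamma=\lim p/n$ and $\ell=\theta^{\wh}/\alpha$. By \cite{NS,GLR}, the matrix $(EE^\top)^{-1/2}Y$ has an outlier exactly when the numerator below is positive. Its top right singular vector then has limiting squared cosine
\begin{align}
\label{eq-qF}
q_F=\frac{(1-\gamma')\ell^2-2\gamma'\ell-\gamma-\gamma'}{(\ell+1)\big((1-\gamma')\ell-\gamma'\big)}
\end{align}
with the factor vector. Otherwise the denoiser of \cite{GLR} returns zero, and we set $q_F=0$.

\begin{thm}
\label{thm-F}
Let $r=1$ and $\gamma'<1$. Then $q_F$ is the value of $q$ obtained after coarsening $\mu$ and $\nu$ to the cells $\{0\}$ and $(0,\infty)$, and $q\ge q_F$. The limiting prediction risk of the denoiser of \cite{GLR} exceeds the optimum by at least $(q-q_F)R$. If $q>0$, then $q>q_F$ in each of the following cases:
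\begin{enumerate}
\item $H$ has finite support.
\item The signal is generic, meaning that $\Pi=\theta H$, and $H$ is not a dilation of the Marchenko--Pastur law with ratio $(c+\theta^{\wh})/(1+\theta^{\wh})$.
\end{enumerate}
\end{thm}

\subsection{Signals of higher rank}

In \cite{LR,GLR,Nad}, each component of the signal is recovered or lost according to its own strength. The optimal procedure does not behave this way.

\begin{prop}
\label{prop-joint}
Fix $c$, $H$, $r\ge2$, and a measure $\Pi_0$ as in Assumption 3 whose values have no common eigenvector. For all small $t>0$ there is an open interval of $\beta$ with the following property. A signal $x$ with $\Pi=t\Pi_0$ is above the threshold of Theorem \ref{thm-main}, while for every unit vector $e\in\R^r$ the rank one signal $xe$ is below it.
\end{prop}

For example, $\Sigma$ may have two distinct eigenvalues, on which $\Pi_0$ equals two non-commuting rank one projections of $\R^2$. The proofs for this section are in Appendix \ref{app-compare}.

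\section{Conclusions and future work}
\label{sec-end}

We have determined the best use of a pure noise sample in the spiked model, for each noise spectrum and each alignment of the signal with it. The two samples should be pooled, and the weights should depend on the whole pooled spectrum. Ignorance of that spectrum's population counterpart, of the alignment, and of the rank costs nothing asymptotically.

Several questions remain. The search in Algorithm \ref{alg} is designed for the proof. Its cost in $L$ and $J$ is very large, and we have not tested it numerically. A practical version might alternate between computing $M$ and re-estimating $\nu$ from $\check M$. Our arguments also use Gaussian noise, give no rates of convergence, and exclude signals concentrated on $o(p)$ isolated eigenvectors of $\Sigma$.

\appendix

\section{Proofs from Section \ref{sec-theory}}
\label{app-theory}

\subsection{Proof of Proposition \ref{prop-measures}}

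Complete $V$ to an orthogonal matrix $[V,V_\perp]$, and put
\begin{align}
\label{eq-split}
D=ZV,\qquad Z_0=ZV_\perp,\qquad\hat\Sigma_0=Z_0Z_0^\top=\hat\Sigma-DD^\top .
\end{align}
Then $Z_0$ is pure noise, independent of $D$, and $D^\top f(\Sigma)D\to\int f\,d\Pi+c\int\tau f\,dH\cdot I$. By \eqref{eq-mp} and \eqref{eq-equiv},
\begin{align*}
\Gamma:=I+D^\top(\hat\Sigma_0-z)^{-1}D\to(\zeta/z)\Delta .
\end{align*}
The Schur complement and Woodbury formulas give
\begin{align*}
V^\top(K-z)^{-1}V=-(z\Gamma)^{-1},\qquad Z(K-z)^{-1}V=(\hat\Sigma_0-z)^{-1}D\,\Gamma^{-1}.
\end{align*}
The first expression tends to $m\Delta^{-1}$. Multiplied on the left by $x^\top$, the second tends to $(\Delta-I)\Delta^{-1}$. Multiplied by $x^\top\Sigma^{-1}$, it tends to
\begin{align*}
\int\frac{d\Pi(\tau)}{\tau(\tau-\zeta)}\,\Delta^{-1}=\zeta^{-1}(\Delta-I-\Theta^{\wh})\Delta^{-1}=(I+\Theta^{\wh})\,m\Delta^{-1}-mI .
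\end{align*}
The measures involved have bounded support and total variation whp, so the three limits follow. Next,
\begin{align}
\label{eq-im}
\im(m\Delta^{-1})=(\im m)\,\Delta^{-1}\Delta_1(\Delta^*)^{-1},\qquad\Delta_1=I+\int\frac{\tau\,d\Pi(\tau)}{|\tau-\zeta|^2},
\end{align}
because $\im(\zeta\Delta)=(\im\zeta)\Delta_1$. This also shows that $\Delta$ is invertible. The block matrix $\left(\begin{smallmatrix}\Delta_1&\Delta\\ \Delta^*&I+\Theta^{\wh}\end{smallmatrix}\right)$ is a Gram matrix, so $\Delta_1\succeq\Delta(I+\Theta^{\wh})^{-1}\Delta^*$. Stieltjes inversion in \eqref{eq-im} gives $\nu\succeq(I+\Theta^{\wh})^{-1}\mu$.

Finally, Cauchy--Schwarz applied to $\langle x,Z(V\star f)\rangle$ shows that $f\mapsto\tr\int d\kappa\,f$ is bounded on $L^2(\lambda\nu)$. The Riesz theorem gives $\rho$. \qed

\medskip
The last argument applies to $\Sigma^{-1}x$ as well. It shows that $(I+\Theta^{\wh})\nu-\mu I$ has no atom at $0$, that is,
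\begin{align}
\label{eq-atom}
\nu(\{0\})=(1-c)_+(I+\Theta^{\wh})^{-1}.
\end{align}

\subsection{The fixed point equation}

For a positive definite matrix function $g$ with integrable inverse, let $\cM(g)=\beta(\int g^{-1}d\mu)^{-1}$. Since
\begin{align*}
e^\top\cM(g)e=\beta\min\Big\{\int f^\top gf\,d\mu:\int f\,d\mu=e\Big\},
\end{align*}
the map $\cM$ is monotone and concave, and $\cM(g)\preceq\beta\int g\,d\mu$. Its derivative at $B^{-1}$ in a constant direction $X$ is $\cT_B(X)$. By concavity,
\begin{align}
\label{eq-concave}
\cT_B(X)\preceq\cM(B^{-1})-\cM(B^{-1}-X)
\end{align}
whenever the right side is defined. The map $\cT_B$ preserves the positive semidefinite cone. This has two consequences.
\begin{enumerate}
\item[(a)] If $\cT_B(X)\prec X$ for some $X\succ0$, then $B$ is stable. For stable $B$, the map $(1-\cT_B)^{-1}$ preserves the cone.
\item[(b)] For given $h$, the equation $\Omega=\cM(h+\Omega)$ has at most one solution with $B=(h+\Omega)^{-1}$ stable. Indeed, by \eqref{eq-concave} any other solution has $\Omega'-\Omega\preceq\cT_B(\Omega'-\Omega)$, and iterating gives $\Omega'\preceq\Omega$.
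\end{enumerate}
By the implicit function theorem, a stable solution with $B$ bounded continues analytically under bounded perturbations of $h$.

\begin{lem}
\label{lem-fixed}
For $\epsilon\ge0$, the equation $S=\cM(\Psi+S)-(\beta-\epsilon)I$ has a largest solution $S_\epsilon\succeq0$. It dominates every subsolution, and $S_\epsilon\downarrow S_0$ as $\epsilon\downarrow0$. Furthermore:
\begin{enumerate}
\item For $\epsilon>0$, we have $S_\epsilon\succeq\epsilon I$, the weight $(\Psi+S_\epsilon)^{-1}$ is stable, and $S_\epsilon$ is analytic in $\epsilon$.
\item The measure $\nu$ is block diagonal for $\R^r=\operatorname{ran}S_0\oplus\ker S_0$, and $\nu_{S_0}$ vanishes off the first block. On that block, $(\Psi+S_0)^{-1}$ is stable.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\int\Phi\,d\mu\preceq I$, we have
\begin{align}
\label{eq-sandwich}
\beta I\preceq\cM(\Psi+S)\preceq\beta(S+I+\Theta^{\wh})\qquad(S\succeq0).
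\end{align}
So iterating the right side of the equation from a large multiple of $I$ gives a decreasing sequence of positive semidefinite matrices. Its limit is a solution that dominates all subsolutions. Hence $S_\epsilon$ increases with $\epsilon$, and its limit at $0$ is a solution dominating $S_0$.

For $\epsilon>0$, \eqref{eq-concave} and \eqref{eq-sandwich} give $\cT_B(S_\epsilon)\preceq S_\epsilon-\epsilon I$. Part 1 follows from (a) and (b).

Now let $S=S_0$ and $Se=0$. The measure $\nu_S\succeq0$ has total mass $Q$, and $Qe=0$. So $d\nu\,e=(\Psi+S)^{-1}e\,d\mu$. Thus the singular part of $\nu$ annihilates $e$, and $(\Psi+S)\Phi e=e$, which says that $S\Phi e=0$. This is the block structure.

On the first block, take $e\ne0$ and consider the concave function $\varphi(t)=e^\top\cM(\Psi+tS)e$. It is analytic for $t>0$, with $\varphi(0)\ge\beta\|e\|^2$ and $\varphi(1)=\beta\|e\|^2+e^\top Se$. If $\varphi'(1)\ge e^\top Se$, then $\varphi(t)=\beta\|e\|^2+te^\top Se$ on $[0,1]$, and hence for all $t$. This contradicts \eqref{eq-sandwich} for large $t$. So $\cT_B(S)\prec S$, and (a) applies.
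\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-fixed}]
Equation \eqref{eq-fixed} is the case $\epsilon=0$ of the lemma. Suppose first that $\Lambda<\infty$. Then $\cM(\Psi)=\beta I$. For $X\succeq0$, monotone convergence gives
\begin{align*}
\cM(\Psi+tX)=\beta I+t\beta\int\Phi X\Phi\,d\mu+o(t).
\end{align*}
If $S\neq0$, the functions $\varphi$ above are concave and not affine on $[0,1]$. So $\beta\int\Phi S\Phi\,d\mu\succ S$ on $\operatorname{ran}S$, and $\beta\Lambda>1$.

Conversely, the map $X\mapsto\int\Phi X\Phi\,d\mu$ is self-adjoint and preserves the cone. By the Perron--Frobenius theorem it has an eigenmatrix $X\succeq0$ with eigenvalue $\Lambda$. If $Xe=0$ then $X\Phi e=0$ almost everywhere, so $\Phi$ is block diagonal for $\operatorname{ran}X\oplus\ker X$. When $\beta\Lambda>1$, it follows that $tX$ is a subsolution for small $t$, and $S\ne0$.

If $\Lambda=\infty$, there is a finite partition into cells $\mathcal I$ of positive $\mu$-measure for which $\bar\Phi=\nu(\mathcal I)/\mu(\mathcal I)$ satisfies $\int\|\bar\Phi\|^2d\mu>r/\beta$. By the finite case, the equation for $\bar\Phi$ has a nonzero subsolution. The map $\Phi\mapsto(\Phi^{-1}+S)^{-1}$ is monotone and concave. By Jensen's inequality, that matrix is also a subsolution for $\Phi$.
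\end{proof}

We can now prove the last sentence of Theorem \ref{thm-main}. If $S=0$, then $\nu_S=0$ and $Q=R=0$. If $S\ne0$, then $\kappa$ and $\rho$ inherit the block structure of $\nu$ through \eqref{eq-nu}. On the first block $Q\succ0$, and $\nu_S$ has a positive definite density and the same singular part as $\nu$. So $R=0$ would force $\rho=0$ there, contradicting $\kappa(\R)=\Theta\succ0$. Hence $\tr(QR)$, $\tr R^2$ and $\tr Q^2$ are all positive.

We also record what the formulas of Theorem \ref{thm-weights} give at these fixed points.

\begin{lem}
\label{lem-values}
Let $S=S_\epsilon$, $B=(\Psi+S)^{-1}$ and $\tilde A=S$. If $\epsilon=0$, restrict to the first block. Then
\begin{gather*}
d\nu_S=d\nu\,SB=B(S\,d\nu\,S+S\,d\mu)B,\qquad A=\nu_S(\R)=I-\beta\Omega^{-1},\\
\tilde A-A\Omega=\epsilon I,\qquad \Xi=S-\epsilon(1-\cT_B)^{-1}I\preceq S .
\end{gather*}
\end{lem}

\begin{proof}
The first line follows from \eqref{eq-psi} and $SB=I-\Psi B$. Since $\Omega=S+(\beta-\epsilon)I$, we have $A\Omega=S-\epsilon I$. The right side of \eqref{eq-xi} is affine in $\Xi$, with linear part $\cT_B$. At $\Xi=S$ it equals $\beta^{-1}\Omega(A-A^2)\Omega=S-\epsilon I$.
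\end{proof}

\section{Proofs from Section \ref{sec-alg}}
\label{app-alg}

\subsection{Proof of Theorem \ref{thm-weights}}

Given $V$, the law of $Z$ is invariant under right rotations that fix $V$. We may therefore take $\cV_0=\cW\cap(\operatorname{ran}V)^\perp$, where $\cW$ is a uniformly random $n$-dimensional subspace of $\R^N$, independent of $Z$. We condition on $(Z,V)$ and work in an eigenbasis of $K$. Then $\cW$ is the range of an $N$-by-$n$ matrix with iid rows $\gamma_i\sim N(0,I_n/N)$. Its singular values are whp bounded above and below, since $\alpha<1$. Put $h=B^{-1}-\Omega$, so that $\cL_BM=P(M\star h)$.

\medskip\noindent\emph{Step 1: the edge.} We claim that for every continuous weight, stable or not,
\begin{align}
\label{eq-edge}
\langle M,M\star h\rangle\ge-o(1)\|M\|^2\quad\text{uniformly over }M\in\cW^k .
\end{align}
By uniform approximation, we may assume that $B$ takes finitely many values $B_j$, on intervals of mass $\mu_j$ whose endpoints are not atoms. We may also assume that each $\mu_j>0$. Indeed, $\cW$ is the kernel of a Gaussian matrix with $n'$ rows. Adding $\delta N$ coordinates to each interval only enlarges this kernel, and changes the parameters by $O(\delta)$. After a congruence in $\R^k$ we have $\sum_j\mu_jB_j=I$ and $h_j=B_j^{-1}-\beta I$.

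We must bound $\sum_jW_j\otimes h_j$ from below, where $W_j$ is the sum of $\gamma_i\gamma_i^\top$ over the $j$th interval. These Wishart matrices are polynomials in one GOE matrix and coordinate projections. GOE matrices are strongly asymptotically free from deterministic ones \cite{FSW}. Hence the spectrum of $\sum_jW_j\otimes h_j$ lies whp in any neighborhood of the spectrum of $\sum_jw_j\otimes h_j$, where the $w_j$ are free, with $l$th free cumulants $\mu_j\alpha^{l-1}$. On Fock space, with creation operators $\ell_j$, one can take \cite[Lecture 13]{NSp}
\begin{align*}
w_j=\mu_j+\sqrt{\alpha\mu_j}\,(\ell_j+\ell_j^*)+\alpha\ell_j\ell_j^* .
\end{align*}
Let $c_j=\sqrt\alpha\,\ell_j\otimes B_j^{-1/2}+\sqrt{\mu_j}\,1\otimes h_jB_j^{1/2}$. Since $\sum_j\mu_j(h_j-h_jB_jh_j)=\alpha\beta I$,
\begin{align*}
\sum_jw_j\otimes h_j=\sum_jc_jc_j^*+\alpha\beta\Big(1-\sum_j\ell_j\ell_j^*\Big)\otimes I\succeq0 .
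\end{align*}
This proves \eqref{eq-edge}.

For $L$-stable $B$, let $X=(1-\cT_B)^{-1}I$. It is bounded in terms of $L$, because congruence by $\Omega^{1/2}$ makes $\cT_B$ self-adjoint. Apply \eqref{eq-edge} to the weight $(B^{-1}-tX)^{-1}$, for which $h$ becomes
\begin{align*}
B^{-1}-tX-\cM(B^{-1}-tX)=h-tI+O_L(t^2).
\end{align*}
Taking $t$ small gives \eqref{eq-gap}, in fact on all of $\cW^k$.

\medskip\noindent\emph{Step 2: the inverse on $\cW^k$.} For $s\ge0$, let $\sR_s$ be the inverse of the compression of $M\mapsto M\star(h+s)$ to $\cW^k$, extended by zero. We claim that for bounded $a,b\in\R^{N\times k}$ depending only on $(Z,V)$,
\begin{align}
\label{eq-iso}
\langle a,\sR_0b\rangle-\langle a,b\star B\rangle\to0 .
\end{align}
Iterating upward from $\Omega$ gives a solution $\Omega_s\succeq\Omega$ of $\Omega_s=\cM(h+s+\Omega_s)$. The weight $B_s=(h+s+\Omega_s)^{-1}$ is stable for $s>0$, by (a) and \eqref{eq-concave} with $X=sI+\Omega_s-\Omega$. By (b), $\Omega_s$ is analytic on $[0,\infty)$.

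First take $s$ so large that $h+s\succeq I$. Write $h_i=h(\lambda_i)+s$ and $\mathsf M=\sum_i\gamma_i\gamma_i^\top\otimes h_i$. By the Woodbury formula, the $i$th diagonal block of $\sR_s$ is $(h_i+t_i^{-1})^{-1}$. Here $t_i=(\gamma_i\otimes I)^\top\mathsf M_{(i)}^{-1}(\gamma_i\otimes I)$, and $\mathsf M_{(i)}$ omits the $i$th term. By concentration of quadratic forms and the finite rank perturbation bound, $\max_i\|t_i-t\|\to0$, where $t$ is $1/N$ times the partial trace of $\mathsf M^{-1}$ over $\R^n$. The matrix $t$ is whp bounded above and below. The partial trace of $\mathsf M\mathsf M^{-1}=I$ gives
\begin{align*}
\sum_ih_i(h_i+t_i^{-1})^{-1}=nI .
\end{align*}
So every limit point of $t^{-1}$ is a positive definite solution of $\Omega'=\cM(h+s+\Omega')$. Such a solution is stable, by \eqref{eq-concave} with $X=\Omega'$, and so equals $\Omega_s$.

The off-diagonal blocks of $\sR_s$ have mean zero, by the symmetries $\gamma_i\mapsto-\gamma_i$. Also $\langle a,\sR_sb\rangle$ is a Lipschitz function of a Haar rotation defining $\cW$, so it concentrates. Hence $\langle a,\sR_sb-b\star B_s\rangle\to0$ for large $s$. By Step 1, this function of $s$ is whp analytic and uniformly bounded on a complex neighborhood of any interval $[0,s_1]$. Vitali's theorem gives \eqref{eq-iso}.

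\medskip\noindent\emph{Step 3: linear statistics.} Let $\iota A=VA$. The inverse of the compression to $\cV_0^k$ is
\begin{align*}
\sR'=\sR_0-\sR_0\iota(\iota^*\sR_0\iota)^{-1}\iota^*\sR_0 .
\end{align*}
Since $\sR'\iota=0$, we have $M(A)=VA-\sR'(VA\star B^{-1})$. By \eqref{eq-iso}, $\iota^*\sR_0\iota\to\cG\succ0$, and so
\begin{align*}
\langle a,\ M(A)-V\tilde A\star B\rangle\to0
\end{align*}
for bounded $a$ depending only on $(Z,V)$. With Proposition \ref{prop-measures} this gives \eqref{eq-w2}. It also gives \eqref{eq-w1}, since $\cL_BM(A)$ lies in the range of $\iota$.

\medskip\noindent\emph{Step 4: quadratic statistics.} Replace $h$ by $h+tf$, where $f$ is continuous and symmetric and $t$ is small. The stable solution $\Omega$ moves analytically, with derivative
\begin{align}
\label{eq-dot}
\dot\Omega=\beta^{-1}\Omega\Big(\int B(f+\dot\Omega)B\,d\mu\Big)\Omega .
\end{align}
The constrained minimum of $\langle M,M\star(h+tf)\rangle$ is concave in $t$, with derivative $\langle M(A),M(A)\star f\rangle$ at $0$. By \eqref{eq-w1}, it converges for each small $t$ to $\langle A,\cG^{-1}A-A\Omega\rangle$, evaluated at the perturbed weight. By concavity the derivatives converge too:
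\begin{align*}
\langle M,M\star f\rangle\to\tr\int B\tilde A^\top d\nu\,\tilde AB\,(f+\dot\Omega)-\tr(A^\top A\,\dot\Omega).
\end{align*}
By \eqref{eq-xi}, the terms containing $\dot\Omega$ add up to $\tr[(\beta\Omega^{-1}\Xi\Omega^{-1}-\int B\Xi B\,d\mu)\dot\Omega]$. By \eqref{eq-dot}, this equals $\tr\int B\Xi Bf\,d\mu$. Since $f$ is arbitrary, we have identified the limit of the matrix measure $\sum_iM^\top P_iM\,\delta_{\lambda_i}$, and \eqref{eq-w3} follows. \qed

\subsection{Proof of Theorem \ref{thm-adaptive}}

Fix $L$ and $J$. Write $\approx$ for equality up to $O_L(\eta_L)+o(1)$, uniformly over the candidates, where the implied constant depends only on $L$. We choose $\eta_L<g_L$ so small that all the $O_L(\eta_L)$ terms below are at most $1/L$. Replacing $\mu$ and $\beta$ by their empirical versions costs $o(1)$, and whp every weight that is accepted is $L$-stable.

\medskip\noindent\emph{The criteria are accurate.} Let $M$ be a candidate, and let $A=V^\top M$. Then $\cL_BM\approx0$. The difference $M-M(A)$ lies in $\cV_0^k$, so \eqref{eq-gap} gives $M\approx M(A)$. Then \eqref{eq-w1} gives $\tilde A\approx A\Omega$. By \eqref{eq-w2}--\eqref{eq-xi}, for $f\in\{1,\pi_0,\dots,\pi_L\}$,
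\begin{align*}
x^\top ZK^j\check M\approx\int\lambda^jd\kappa\,A,\qquad
\check M^\top f(K)\check M\approx\int f\,\Big(A^\top d\nu\,A+\frac{M^\top M-A^\top A}{\beta}\,d\mu\Big).
\end{align*}
The choice $f=1$ gives \eqref{eq-leak}. Together with the choice $f=\pi_j$ and \eqref{eq-pi}, we obtain
\begin{align*}
\hat b\approx\|V^\top\hat V\|^2,\qquad\hat a\approx\langle x^\top\hat x,V^\top\hat V\rangle .
\end{align*}
So the first and third criteria are $\approx\|\hat T-T\|^2-\|T\|^2$. The second is $\approx$ this quantity plus the nonnegative term $2\|x^\top\hat x-V^\top\hat V\|^2$. It remains to exhibit one good candidate for each target.

\medskip\noindent\emph{A good candidate exists.} If $S=0$, use the zero candidate. Otherwise restrict to the first block of Lemma \ref{lem-fixed}, and let $B_*=(\Psi+S)^{-1}$ and $\Omega_*=S+\beta I$. Choose a polynomial $f=\sum_jC_j\lambda^j$ such that $g=B_*^{-1}\Omega_*^{-1}f$ is close to $\rho$ in $L^2(\lambda\nu_S)$.

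Since $B_*$ is stable, for all large $L$ the list contains $L$-stable weights $B$, with strict inequalities, that are arbitrarily close to $B_*$ in $L^2(\mu+\tr\nu)$. For such $B$, take $\tilde A=S$ in Theorem \ref{thm-weights}, and let $M=M(A)$ and $\hat x=Z(\check M\star f)$. By Lemma \ref{lem-values}, as $n\to\infty$ and then $B\to B_*$,
\begin{gather*}
\|\cL_BM\|\to0,\qquad V^\top M\to Q,\qquad M^\top M\to Q,\\
x^\top\hat x\to\int\lambda\,\rho^\top d\nu_S\,g,\qquad\hat x^\top\hat x\to\int\lambda\,g^\top d\nu_S\,g .
\end{gather*}
The last two limits are as close to $R$ as we wish. The distance from $M$ to $\mathcal N$ is at most $\|\cL_BM\|/\eta_L+o(1)$. So for large $J$ the nets contain a candidate that is $\approx$ this one.

For the first and third targets take $C=I$. For the second take $C=Q^{-1}R$, which makes $V^\top\hat V$ close to $x^\top\hat x$. The three criteria are then close to $-\tr(QR)$, $-\tr R^2$ and $-\tr Q^2$. The outputs are bounded in terms of $L$, so the resulting bounds on the loss hold in expectation. \qed

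\section{Proof of the lower bounds in Theorem \ref{thm-main}}
\label{app-lower}

Let $U$ be Haar distributed. In this appendix $x$ and $\Sigma$ denote the rotated parameters, and $y=\Sigma^{-1}x$. The risk $\cR_n(T)$ is at least the Bayes risk $\E\|T\|^2-\E\|\E[T\mid Z]\|^2$. We must bound the last term from above.

For a sequence of random matrices $\xi$ and $\sigma$-fields $\cF$, define
\begin{align*}
[\xi]_\cF^2=\limsup_n\ \sup_a\ \E\langle a,\xi\rangle^2=\limsup_n\ \E\big\|\E[\operatorname{vec}\xi\,(\operatorname{vec}\xi)^\top\mid\cF]\big\|_{\op},
\end{align*}
where $a$ ranges over $\cF$-measurable matrices of norm one. This measures how much of $\xi$ can be predicted from $\cF$, even up to sign. It is a seminorm, and it increases with $\cF$. If $\mathcal A$ is an $\cF$-measurable linear map of norm at most $C$, then $[\mathcal A\xi]_\cF\le C[\xi]_\cF$. All the $\xi$ below have norms with bounded moments, so events of vanishing probability can be ignored.

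\subsection{What can be learned when the factor values are known}

\begin{lem}
\label{lem-spectral}
Let $b$ be a column of $x$ or of $y$, and let $\eta>0$. There is a polynomial $f:\R\to\R^r$ with $[\,b-Z(V\star f)\,]_{Z,V}\le2\eta$.
\end{lem}

The proof uses a short Gaussian flow to control rotations among nearby singular vectors. The same mechanism drives the eigenvector flow of Bourgade and Yau \cite{BY}.

\begin{proof}
Fix $V$. The data are then the pair $(D,Z_0)$ from \eqref{eq-split}. For $f:\R\to\R^r$, write $f\cdot D=\sum_jf_j(\hat\Sigma_0)D_j$, where the $D_j$ are the columns of $D$. Expanding powers of $\hat\Sigma-DD^\top$, and using that each $D^\top\hat\Sigma^lD$ converges, we see that for polynomial $f$ there is a polynomial $\tilde f$ with $\|f\cdot D-Z(V\star\tilde f)\|\to0$. So it suffices to treat $\xi=b-f\cdot D$.

For small $\epsilon$ and $0\le t\le\epsilon$, let $Z^t$ follow the model with noise covariance $\Sigma-tI$. Couple these matrices by $Z^t=Z^\epsilon+N^{-1/2}\mathsf B_{\epsilon-t}$, where $\mathsf B$ is an independent matrix Brownian motion, and take $Z=Z^0$. The vector $b$ does not depend on $t$. Superscripts $t$ refer to $Z^t$.

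\medskip\noindent\emph{Step 1: choice of $f$.} Let $\mu_0^t$ be the limiting eigenvalue distribution of $\hat\Sigma_0^t$, and let $\sigma^t$ be its limiting spectral measure at the $r+1$ vectors $[b,D^t]$. Let $H_t$ and $\Upsilon_t$ be the corresponding measures for $\Sigma-tI$. By \eqref{eq-equiv}, the Stieltjes transforms of $\mu_0^t$ and $\sigma^t$ are the integrals of
\begin{align*}
\frac{\zeta_t}{z(\tau-\zeta_t)}=-\frac1{z+\tau zm_t}
\end{align*}
against $dH_t(\tau)$ and $d\Upsilon_t(\tau)$. This kernel has positive imaginary part. Assumption 3 gives $\Upsilon_t\preceq CH_tI$, and the noise in $D^t$ makes the $DD$ block of $\Upsilon_t$ at least $C^{-1}H_tI$. Therefore
\begin{align}
\label{eq-dominate}
\sigma^t\preceq C\mu_0^tI,\qquad\sigma^t_{DD}\succeq C^{-1}\mu_0^tI .
\end{align}

We claim that $\sigma^t\to\sigma^0$ in total variation as $t\to0$. Let $\lambda>0$ have $\zeta(\lambda)\in\C^+$. By Hurwitz's theorem, equation \eqref{eq-mp} for $H_t$ at $z=\lambda$ has a solution tending to $\zeta(\lambda)$. By the open mapping theorem and uniqueness for $z\in\C^+$, this solution is the boundary value $\zeta_t(\lambda)$. So the densities converge at all such $\lambda$, and these points carry $\sigma^0$ away from $0$. There is an atom at $0$ only if $c>1$. It is then uniformly separated from the rest of the support, so its mass converges by weak convergence. The total masses converge as well, and Scheff\'e's lemma proves the claim.

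By \eqref{eq-dominate}, $d\sigma^t_{Db}=d\sigma^t_{DD}\,f_t^*$ with $f^*_t$ uniformly bounded. Choose a polynomial $f$ within $\eta$ of $f_0^*$ in $L^2(\sigma^0_{DD})$. We have
\begin{align*}
\|f-f_t^*\|^2_{L^2(\sigma^t_{DD})}=\sup_g\Big\{2\int g^\top(d\sigma^t_{Db}-d\sigma^t_{DD}f)-\int g^\top d\sigma^t_{DD}\,g\Big\},
\end{align*}
and $g$ may be restricted to a uniformly bounded class. By the claim, this is at most $(2\eta)^2$ for all $t\le\epsilon$, once $\epsilon$ is small.

\medskip\noindent\emph{Step 2: a gradient bound.} Let $T_t(Z^t)=\E[bb^\top\mid Z^t]$, a smooth function of $Z^t$. If $p_t$ is the density of $Z^t$, then $p_t$ and $p_tT_t$ both solve the heat equation in the time $\epsilon-t$. Integration by parts gives
\begin{align*}
\frac{d}{dt}\,\E\|T_t\|^2=\frac1N\,\E\|\nabla T_t\|^2 .
\end{align*}
Since $\|T_t\|\le\|b\|^2$, there is $t_n\in[0,\epsilon]$ with $\E\|\nabla T_{t_n}\|^2\le CN/\epsilon$. Pass to a subsequence that realizes $[\xi]_{Z,V}$ and along which $t_n\to t$. In Steps 3 and 4 we work with $Z^{t_n}$ and drop the index.

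\medskip\noindent\emph{Step 3: rotations within bins.} Cut the positive singular values of $Z_0$ into bins of length $\delta$, and let $\{0\}$ be a separate bin. Call a bin good if its mass under $\mu_0^t$ is at least $\delta^{3/2}$. The bad bins have total mass $O(\sqrt\delta)$. For a good bin $\mathcal I$, let $P_{\mathcal I}$ project onto the vectors in its left singular subspace that are orthogonal to the columns of $D$. Its rank $d_{\mathcal I}$ is whp at least $d=\delta^{3/2}p/2$. Put $P_*=\sum P_{\mathcal I}$.

For all orthogonal $O$ and $O'$ we have $T(OD,OZ_0O')=O\,T(D,Z_0)\,O^\top$. Let $A$ be antisymmetric with $A=\sum P_{\mathcal I}AP_{\mathcal I}$, and let $Z_0=\hat\Sigma_0^{1/2}\mathsf J$ be the polar decomposition. Differentiate at $s=0$ along $O=e^{sA}$ and $O'=e^{-s\mathsf J^\top A\mathsf J}$. Since $AD=0$, we find that $AT-TA$ is the derivative of $T$ in the direction
\begin{align*}
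\big(0,\ (A\hat\Sigma_0^{1/2}-\hat\Sigma_0^{1/2}A)\mathsf J\big).
\end{align*}
This direction has norm at most $\delta\|A\|$. Hence the linear map $A\mapsto AT-TA$ has Hilbert--Schmidt norm at most $\delta\|\nabla T\|$.

We can also compute this norm, by summing over the orthonormal basis $(e_ie_j^\top-e_je_i^\top)/\sqrt2$ within each bin. With $t_{\mathcal I}=\tr(P_{\mathcal I}T)/d_{\mathcal I}$, its square is
\begin{align*}
\sum_{\mathcal I}\Big(d_{\mathcal I}\|P_{\mathcal I}TP_{\mathcal I}-t_{\mathcal I}P_{\mathcal I}\|^2+(d_{\mathcal I}-1)\|P_{\mathcal I}T(I-P_{\mathcal I})\|^2\Big)
\ \ge\ (d-1)\Big\|P_*T-\sum_{\mathcal I}t_{\mathcal I}P_{\mathcal I}\Big\|^2 .
\end{align*}
Since $t_{\mathcal I}\le\|b\|^2/d\to0$, Step 2 gives
\begin{align}
\label{eq-bins}
[P_*b]^2_{Z^{t_n},V}=\limsup_n\E\|P_*TP_*\|_{\op}\le C\big(\sqrt\delta/\epsilon\big)^{1/2}.
\end{align}

\medskip\noindent\emph{Step 4: conclusion.} Split $\xi^{t_n}$ into three orthogonal parts.
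\begin{itemize}
\item The part in the bad bins has limiting norm $O_f(\delta^{1/4})$, by \eqref{eq-dominate}.
\item The part in the span of the projections of the $D_j$ onto the good bins has limiting norm at most $2\eta$, by Step 1.
\item The remaining part is $P_*\xi^{t_n}=P_*b+O_f(\delta)$, because $P_*(g\cdot D)=0$ for every $g$ that is constant on bins.
\end{itemize}
Letting $\delta\to0$ and using \eqref{eq-bins} gives $[\xi^{t_n}]_{Z^{t_n},V}\le2\eta$. Since $Z$ is $Z^{t_n}$ plus independent noise, also $[\xi^{t_n}]_{Z,V}\le2\eta$. Finally $\|Z^{t_n}-Z\|_{\op}=O(\sqrt\epsilon)$ whp, so $\|\xi^{t_n}-\xi\|=O_f(\sqrt\epsilon)$. Let $\epsilon\to0$.
\end{proof}

\subsection{The eigenvalue equation}

\begin{lem}
\label{lem-stein}
For bounded continuous $r$-by-$r$ functions $\rho'$ and $\Psi'$,
\begin{align*}
[\,x-Z(V\star\rho')\,]_Z\le\|\rho'-\rho\|_{L^2(\lambda\nu)},\qquad
[\,P(V\star\Psi')-\beta V\,]_Z\le\|\Psi'-\Psi\|_{L^2(\nu)} .
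\end{align*}
\end{lem}

\begin{proof}
Let $\eta>0$. By Lemma \ref{lem-spectral}, there is a matrix polynomial $f$ with $[x-Z(V\star f)]_{Z,V}\le\eta$. Testing against multiples of $Z(V\star g)$ and using Proposition \ref{prop-measures}, we get $\|f-\rho\|_{L^2(\lambda\nu)}\le\eta$. The first bound follows from the triangle inequality as $\eta\to0$.

In the same way, there is a polynomial $f$ with $[Z^\top y-V\star f]_{Z,V}\le\eta$. Testing against $V\star g$ and using \eqref{eq-psi}, we find that $f$ is within $\eta$ of $I+\Theta^{\wh}-\Psi$ in $L^2(\nu)$. With $W=PZ^\top y$, it follows that
\begin{align}
\label{eq-score}
[\,W-V(I+\Theta^{\wh})+P(V\star\Psi')\,]_Z\le\|\Psi'-\Psi\|_{L^2(\nu)} .
\end{align}

Given $(Z,U)$, the density of $V$ with respect to its uniform prior is proportional to $\exp(N\langle W,V\rangle)$. Fix $a\in\cV^r$ of norm one. The vector field $V\mapsto(aV^\top-Va^\top)V$ is tangent to the Stiefel manifold. Expanding it in the divergence-free fields $(e_ie_j^\top-e_je_i^\top)V$ shows that its divergence is $-(n-1)\langle a,V\rangle$. Integration by parts therefore gives, for smooth $\varphi$,
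\begin{align*}
\E[\langle a,\xi\rangle\varphi(V)\mid Z,U]=-\frac1N\,\E[\langle\nabla\varphi,a-Va^\top V\rangle\mid Z,U],\qquad
\xi=W-VW^\top V-\frac{n-1}NV .
\end{align*}
Take $\varphi=\langle a,\xi\rangle$, whose gradient is $O(1+\|W\|)$. This gives $[\xi]_{Z,U}=0$. By Proposition \ref{prop-measures}, $W^\top V\to\Theta^{\wh}$. Hence $[W-V(\Theta^{\wh}+\alpha I)]_Z=0$. Subtracting this from \eqref{eq-score} proves the second bound.
\end{proof}

\subsection{Completion of the proof}

For $\epsilon>0$, let $S=S_\epsilon$ and $B=(\Psi+S)^{-1}$. Consider the linear map
\begin{align}
\label{eq-schur}
A\mapsto\cG^{-1}A-A\Omega
\end{align}
on $\R^{r\times r}$. Since $B\preceq S^{-1}$, its quadratic form is at least $\langle A,A(S-\Omega)\rangle=(\epsilon-\beta)\|A\|^2$. So it is invertible for $\epsilon>\beta$. By analyticity, it is invertible for all $\epsilon>0$ outside a countable set. Fix such an $\epsilon$.

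Choose a bounded continuous $\rho'$ close to $\rho$ in $L^2(\lambda\nu)$. Then choose a continuous $\Psi'$ close to $\Psi$ in $L^2(\mu+\tr\nu)$, with $0\preceq\Psi'\preceq I+\Theta^{\wh}$. Below, ``small'' means tending to zero as $n\to\infty$, then $\Psi'\to\Psi$, then $\rho'\to\rho$.

The weights $B'=(\Psi'+S)^{-1}$ are $L$-stable for a fixed $L$, and their parameters $\Omega',\cG',\Xi'$ tend to those of $B$. Apply Theorem \ref{thm-weights} to $B'$ with $\tilde A=S$. Let $M=M(A)$, set to zero if \eqref{eq-gap} fails, and let $\hat x=Z(M\star\rho')$. By \eqref{eq-w1},
\begin{align*}
\cL_{B'}(V-M)=P(V\star\Psi')-V(I-A)\Omega'+o(1).
\end{align*}
By Lemma \ref{lem-values}, $(I-A)\Omega'\to\beta I$ as $\Psi'\to\Psi$. So Lemma \ref{lem-stein} shows that $[\cL_{B'}(V-M)]_Z$ is small.

The operator $\cL_{B'}$ is a function of $Z$. It is bounded below on $\cV_0^r$ by \eqref{eq-gap}. By \eqref{eq-w1}, its Schur complement is close to the invertible map \eqref{eq-schur}. So its inverse is whp bounded, uniformly as $\Psi'\to\Psi$. Hence $[V-M]_Z$ is small. By the first bound in Lemma \ref{lem-stein}, $[x-\hat x]_Z$ is small as well.

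Next, \eqref{eq-w3} and the inequality $\Xi\preceq S$ from Lemma \ref{lem-values} give, up to small errors,
\begin{align*}
M^\top M\preceq Q_\epsilon:=\nu_{S_\epsilon}(\R),\qquad\hat x^\top\hat x\preceq R_\epsilon:=\int\lambda\,\rho^\top d\nu_{S_\epsilon}\,\rho .
\end{align*}
For random vectors $\xi$ and $\omega$, Cauchy--Schwarz applied to each coordinate of $\omega$ gives
\begin{align*}
\|\E[\xi\omega^\top\mid Z]\|^2\le\|\E[\xi\xi^\top\mid Z]\|_{\op}\ \E[\|\omega\|^2\mid Z].
\end{align*}
Apply this column by column. It shows that replacing $x$ by $\hat x$ and $V$ by $M$ changes each posterior mean $\E[T\mid Z]$ by a small amount in mean square. By Jensen's inequality, and up to small errors,
\begin{align*}
\E\|\E[xV^\top\mid Z]\|^2\le\E\|\hat xM^\top\|^2=\E\tr(\hat x^\top\hat x\,M^\top M)\le\tr(Q_\epsilon R_\epsilon).
\end{align*}
The bounds for $xx^\top$ and $VV^\top$ are $\tr R_\epsilon^2$ and $\tr Q_\epsilon^2$, in the same way. As $\epsilon\downarrow0$ we have $S_\epsilon\downarrow S_0$, so $Q_\epsilon\to Q$ and $R_\epsilon\to R$ by dominated convergence. This proves the lower bounds. \qed

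\section{Proofs from Section \ref{sec-compare}}
\label{app-compare}

\subsection{Proof of Corollary \ref{cor-one}}

For $r=1$ we have $\Lambda=1+\chi^2(\nu\|\mu)$, so $\beta\Lambda>1$ is the same as \eqref{eq-chi}. For $S>0$, equation \eqref{eq-fixed} reads $\int S(\psi+S)^{-1}d\nu=S/(S+\beta)$. The substitution $S=\beta q/(1-q)$ turns this into \eqref{eq-q}. The left side of \eqref{eq-q} is convex in $q$. At $q=1$ it equals $1$ and has derivative $\alpha/\beta>0$. So there is at most one root in $(0,1)$.

By \eqref{eq-atom}, $\psi(0)=1+\theta^{\wh}$ if $0$ is an atom of $\nu$. So $\psi$ can be approximated in $L^2(\nu)$ by functions $\psi'=1+\theta^{\wh}-\lambda w'$ with values in $[0,1+\theta^{\wh}]$, where $w'\ge0$ is continuous. For $B=(\psi'+S)^{-1}$, the operator $\cL_B$ is a constant minus $Y^\top w'(\hat\Sigma)Y$. By \eqref{eq-gap}, it has at most one eigenvalue below $g_L$. As in the proof of Theorem \ref{thm-adaptive}, the vector $M$ with $\tilde A=S$ is an approximate null vector, with $\|M\|^2$ close to $q$. Hence $M$ is close to $\pm\sqrt q\,\hat v$. The stated predictor is then close to $Z(M\star\rho')M^\top$. By \eqref{eq-w2}, \eqref{eq-w3} and Lemma \ref{lem-values}, its loss is close to $\theta-qR$. \qed

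\subsection{Proof of Theorem \ref{thm-F}}

Here $c<1$. The cells $\{0\}$ and $(0,\infty)$ have $\mu$-masses $1-c$ and $c$. By \eqref{eq-atom}, their $\nu$-masses are $1-\omega$ and $\omega$, where $\omega=(c+\theta^{\wh})/(1+\theta^{\wh})$. Coarsening replaces $\psi$ by its $\nu$-averages on the two cells, which are $1+\theta^{\wh}$ and $c/\omega$. After clearing denominators in \eqref{eq-fixed} and removing the root $0$, we find
\begin{align*}
\bar S=\frac{\beta(1-c)(\theta^{\wh})^2-\alpha c(1+\theta^{\wh})^2}{\alpha(c+\theta^{\wh})}
=\beta\,\frac{(1-\gamma')\ell^2-2\gamma'\ell-\gamma-\gamma'}{\gamma+\ell}.
\end{align*}
When this is positive, $\bar S/(\bar S+\beta)$ equals \eqref{eq-qF}. The integrand of \eqref{eq-q} is strictly convex in $\psi$. By Jensen's inequality $q\ge q_F$, and $q=q_F>0$ forces $\psi$ to be constant $\nu$-almost everywhere on $(0,\infty)$.

The denoiser of \cite{GLR} is equivariant and whp has rank at most one. Its right singular vector has limiting squared cosine $q_F$. By Theorem \ref{thm-main}, its left singular vector has limiting expected squared cosine at most $R/\theta$. So its limiting risk is at least $\theta-q_FR$.

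Now suppose that $q=q_F>0$. Then $\nu=b\mu-(b-1)\delta_0$, with $b=\omega/c$. Let $g(\zeta)=c\int\tau(\zeta-\tau)^{-1}dH(\tau)$, so that $zm=-(1+g)$ by \eqref{eq-mp}. Then \eqref{eq-nu} gives $\Delta^{-1}=(1+bg)/(1+g)$, that is,
\begin{align}
\label{eq-equal}
\int\frac{d\Pi(\tau)}{\zeta-\tau}=\frac{(b-1)g(\zeta)}{1+bg(\zeta)} .
\end{align}
If $H$ has finite support, the right side is regular at every atom of $H$. The left side has a pole at one of these atoms, which is a contradiction.

If $\Pi=\theta H$, put $G_H=\int(\zeta-\tau)^{-1}dH(\tau)$, so that $g=c(\zeta G_H-1)$. With $\sigma=\theta/(\omega-c)$, equation \eqref{eq-equal} becomes
\begin{align*}
\zeta G_H-1=\sigma G_H\,(1-\omega+\omega\zeta G_H).
\end{align*}
This is the equation of the Marchenko--Pastur law with ratio $\omega$ and mean $\sigma$. \qed

\subsection{Proof of Proposition \ref{prop-joint}}

The imaginary part of \eqref{eq-mp} gives $c\int\tau^2|\tau-\zeta|^{-2}dH\le1$. By Assumption 3, $\Delta$ and $\Delta_1$ are therefore $I+O(t)$, uniformly on $\C^+$. By \eqref{eq-im}, for small $t$ the measure $\nu$ has no singular part, and $\Phi=I+t\Phi_1+O(t^2)$ uniformly. The bounded function $\Phi_1$ satisfies
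\begin{align}
\label{eq-first}
\int\frac{\Phi_1\,d\mu}{\lambda-z}=-m\int\frac{d\Pi_0(\tau)}{\tau-\zeta}.
\end{align}
Since $\int\Phi\,d\mu=I$,
\begin{align*}
\Lambda=1+t^2\Lambda_1+O(t^3),\qquad\Lambda_1=\max_{X=X^\top,\ \|X\|=1}\int\tr(\Phi_1X\Phi_1X)\,d\mu .
\end{align*}
The right side of \eqref{eq-first} is linear in $\Pi_0$. So for the rank one signal $xe$ the same expansion gives $\Lambda^{(e)}=1+t^2\int(e^\top\Phi_1e)^2d\mu+O(t^3)$, uniformly over unit vectors $e$.

Suppose that $\int(e^\top\Phi_1e)^2d\mu=\Lambda_1$ for some $e$. Then $ee^\top$ is an eigenmatrix of $X\mapsto\int\Phi_1X\Phi_1\,d\mu$. Pairing with $ff^\top$ for $f\perp e$ gives $f^\top\Phi_1e=0$ almost everywhere. By \eqref{eq-first}, $e$ is then a common eigenvector of $\Pi_0$, contrary to hypothesis.

By compactness, $1\le\max_e\Lambda^{(e)}<\Lambda$ for small $t$. These numbers do not depend on $\beta$. So every $\beta$ with $\max_e\Lambda^{(e)}<1/\beta<\Lambda$ has the stated property. \qed

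\end{document}
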